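\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A short proof of the sharp large deviation\\ estimates for Gaussian maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zapata determined the logarithmic decay rate of the probability that the rescaled maximum of $n$ independent standard normal variables lies in a given Borel subset of $[0,\infty)$. We give a short, self-contained proof of his theorem. It uses Chernoff's bound and the pointwise asymptotics of one explicit decreasing function.
\end{abstract}

\section{Main result}

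Consider independent standard normal random variables $X_1,X_2,\dots$, and write $X_{(n)}$ for the largest of the first $n$. For $n\ge2$, put
\[
a_n=\sqrt{2\log n},
\qquad
b_n=a_n-\frac{\log\bigl(\sqrt{2\pi}\,a_n\bigr)}{a_n}.
\]
With these constants, $a_n(X_{(n)}-b_n)$ has the Gumbel limit law, a fact that goes back to the work of Fisher and Tippett \cite{fisher-tippett}, Gnedenko \cite{gnedenko} and Cram\'er \cite{cramer}. Deviations that are larger by a factor of $\log n$ are measured by
\begin{equation}\label{eq:normalized}
Z_n=\frac{a_n\bigl(X_{(n)}-b_n\bigr)}{\log n}=\frac{X_{(n)}-b_n}{a_n/2}.
\end{equation}

The purpose of this note is to simplify the proof of the following result. Essential infima are taken with respect to Lebesgue measure $|\cdot|$. As usual, the essential infimum over a null set is $+\infty$, and $\log0=-\infty$.

\begin{theorem}[Zapata \cite{zapata}]\label{thm:main}
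If $A\subset[0,\infty)$ is a Borel set, then
\begin{equation}\label{eq:LDP}
\lim_{n\to\infty}\frac{\log\PP(Z_n\in A)}{\log n}
=-\essinf_{x\in A}\left(x+\frac{x^2}{4}\right).
\end{equation}
\end{theorem}

The only earlier proof known to us is that of \cite{zapata}, whose scheme is used again for heavy tails in \cite{zapata-heavy}. It derives estimates from Mills' ratio, splits the normalized log-density of $Z_n$ into three terms, and shows that each converges uniformly on $[0,M]$. It then applies Laplace's method on $A\cap[0,M]$, bounds the remainder separately, and lets $M\to\infty$.

Two observations make Mills' ratio, the uniform convergence and the limit in $M$ unnecessary. First, the rate function is increasing, so only the essential left endpoint of $A$ matters. A tail bound at that one point gives the whole upper estimate. Second, the same tail bound shows that the only non-elementary factor in the density tends to $1$ on $(0,\infty)$. Monotonicity then reduces the lower estimate to one point as well.

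\section{Proof of the main result}

Take $n$ so large that $b_n\ge0$ and $a_n\ge2\sqrt{2\pi}$, and put
\[
I(x)=x+\tfrac{x^2}{4},
\qquad
t_n(x)=b_n+\tfrac12a_nx,
\qquad
g_n(x)=n\,e^{-t_n(x)^2/2}.
\]
The function $g_n$ is decreasing on $[0,\infty)$. Since $a_n^2=2\log n$ and $b_n/a_n\to1$, for each fixed $x$ we have
\begin{equation}\label{eq:limit}
\frac{\log g_n(x)}{\log n}
=1-\left(\frac{b_n}{a_n}+\frac x2\right)^2
\longrightarrow-I(x).
\end{equation}
If $\Phi$ is the standard normal distribution function, then $\PP(Z_n\le x)=\Phi(t_n(x))^n$. By differentiation, $Z_n$ has the density
\begin{equation}\label{eq:density}
f_n(x)=\frac{a_n}{2\sqrt{2\pi}}\,\Phi\bigl(t_n(x)\bigr)^{n-1}g_n(x).
\end{equation}

\begin{lemma}\label{lem:bounds}
For $n$ as above and all $x\ge0$,
\[
\PP(Z_n>x)\le g_n(x)
\qquad\text{and}\qquad
f_n(x)\ge\bigl(1-g_n(x)\bigr)g_n(x).
\]
\end{lemma}

\begin{proof}
For $t\ge0$, the union bound and Markov's inequality give Chernoff's bound
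\[
\PP(X_{(n)}>t)\le n\,e^{-t^2}\,\EE e^{tX_1}=n\,e^{-t^2/2}.
\]
At $t=t_n(x)$ this is the first inequality. The second follows from the first, because \eqref{eq:density} gives $f_n(x)\ge\Phi(t_n(x))^ng_n(x)=\PP(Z_n\le x)\,g_n(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $|A|=0$, both sides of \eqref{eq:LDP} are $-\infty$, since $Z_n$ has a density. Otherwise let $m=\essinf_{x\in A}x\in[0,\infty)$. Then $|A\cap[0,m]|=0$, while $|A\cap(m,y]|>0$ for every $y>m$. As $I$ is continuous and increasing on $[0,\infty)$, the right side of \eqref{eq:LDP} equals $-I(m)$.

Fix $y>m$, and choose $x\in(m,y)$ so close to $m$ that $c=|A\cap[x,y]|>0$. Since $x>0$, \eqref{eq:limit} gives $g_n(x)\le\frac12$ for all large $n$. For these $n$, Lemma \ref{lem:bounds} and the monotonicity of $g_n$ show that $f_n\ge\frac12g_n(y)$ on $[x,y]$. Therefore
\[
\frac c2\,g_n(y)\;\le\;\PP(Z_n\in A)\;\le\;\PP(Z_n>m)\;\le\;g_n(m).
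\]
By \eqref{eq:limit}, the lower and upper limits of $\log\PP(Z_n\in A)/\log n$ both lie in the interval $[-I(y),-I(m)]$. Letting $y\downarrow m$ proves \eqref{eq:LDP}.
\end{proof}

\begin{remark}
The proof applies unchanged to every centering sequence with $b_n/a_n\to1$. In this generality the uniform convergence of \cite[Lemma 4]{zapata} can fail, so it is not implicit in the argument above. Indeed, take $b_n=a_n-2$, and let $\phi=\Phi'$. For large $n$,
\[
-\log\Phi(b_n)\ge1-\Phi(b_n)\ge\phi(a_n-1)=\frac{e^{a_n}}{n\sqrt{2\pi e}}.
\]
Since $e^{a_n}/\log n\to\infty$, \eqref{eq:limit} and \eqref{eq:density} give $\log f_n(0)/\log n\to-\infty$, whereas $I(0)=0$.
\end{remark}

\begin{remark}
From \cite{zapata} we have kept the notation, the density formula, the union bound, and the standard step of integrating over a bounded subset of positive measure. The dominance of an endpoint is a classical feature of Laplace's method.

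Before \cite{zapata}, Giuliano and Macci \cite{giuliano-macci} proved large deviation principles for normalized i.i.d.\ maxima. Vivo \cite[Section 4.2]{vivo} computed the Gaussian rate $\xi^2-1$ for the events $\{X_{(n)}>\xi b_n\}$, $\xi\ge1$, which is $I(x)$ at $\xi=1+x/2$. Bivariate Gaussian maxima were treated by van der Hofstad and Honnappa \cite{van}. More recently, Honnappa \cite{honnappa} proved a large deviation principle for the whole scaled sample. His lower bound, like ours, uses the familiar idea that keeping the other observations in their typical range costs a factor that tends to $1$. Half-line asymptotics and ordinary large deviation principles give no lower bound for a set with empty interior, such as a Cantor set of positive measure, and so do not by themselves yield Theorem \ref{thm:main}. None of the cited results is used in our proof.
\end{remark}

\end{document}
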